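\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Degenerate Domination in Mean-Field FBS$\Delta$Es:\\
Admissible Nonlinearities and a Saturation Illustration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which nonlinearities are compatible with the
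domination--monotonicity conditions for fully coupled mean-field
forward--backward stochastic difference equations. The conditions use one
deterministic matrix for centered variables and another for means, and both may
be degenerate. For Lipschitz, possibly random coefficients with first-moment
interaction and a horizon $N\ge2$, we obtain a necessary and sufficient normal
form modulo linear terms. The dominated equation can be nonlinear in the
individual variables only along the intersection of the two row spaces. A
dominated forward coefficient that breaks this rule in the projected backward
variables, at a time $2\le k\le N-2$, can be completed by monotone affine random
coefficients to a system with two solutions. For deterministic Lipschitz
coefficients on an atomless space we prove two further results. In the $C^1$
case, monotonicity has a pointwise characterization, and individual slopes
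ranging over $[\alpha,\beta]$ require mean damping at least
$(\sqrt\beta-\sqrt\alpha)^2/4$, which is sharp. If the mean is replaced by
finitely many Lipschitz statistics, then at interior values of these statistics
the response along an undamped direction is affine plus a finite sum of
sinusoids. A saturating variant of an example of Zheng, Meng and Tang
illustrates the results through an explicit damping threshold.
\end{abstract}

\section{Introduction}
Optimality and equilibrium conditions in stochastic control lead to fully
coupled forward--backward systems. On horizons of arbitrary length, their
solvability is commonly derived from monotonicity, following Hu and
Peng~\cite{HuPeng} and Peng and Wu~\cite{PengWu}. Bensoussan, Yam and
Zhang~\cite{BYZ} brought this approach to mean-field equations.
Yu~\cite{Yu} allowed coercivity to degenerate, provided that the same matrices
dominate one of the two equations, and Tian and Yu~\cite{TianYu} developed a
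mean-field version. For forward--backward stochastic difference equations
(FBS$\Delta$Es), the corresponding theory is due to Niu, Meng, Li and
Tang~\cite{Niu}. Wang~\cite{Wang} treats delayed law dependence.

The closest antecedent of this paper is the work of Zheng, Meng and
Tang~\cite{ZMT} on nonlinear FBS$\Delta$Es with first-moment interaction. In
their Case~A, both domination and coercivity are measured by
\begin{equation}\label{eq:intro}
\E\bigl|B_k\widehat Y^{(1)}+C_k\widehat Z^{(1)}
+\wt B_k\widehat Y^{(2)}+\wt C_k\widehat Z^{(2)}\bigr|^2,
\end{equation}
where the superscripts denote centered parts and means. No rank condition is
imposed, and the pairs $(B_k,C_k)$ and $(\wt B_k,\wt C_k)$ are unrelated. Their
nonlinear example takes these pairs to be $(1,1)$ and $(2,1)$. It has $\tanh$
terms in the backward equation and in the terminal condition, while its forward
equation is affine. Could the forward equation saturate as well? More
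generally, \emph{which nonlinearities does a given pair of degenerate matrices
allow?} For the matrices of that example, we show that the forward equation has
to be affine in the individual variables.

A second line of work examines monotonicity in expectation as a property of
the coefficients. Displacement monotonicity of a mean-field cost implies its
convexity in the individual state; see M\'esz\'aros and Mou~\cite{MM}, and
Graber and M\'esz\'aros~\cite{GM}, who also compare several monotonicity
notions. Feng and Garry~\cite{FG} show that monotonicity in expectation is
strictly weaker than its pointwise form. Their example contains a clipped
function of $Y-\E Y$ and is damped in both the centered part and the mean of
$Y$. Wu~\cite{Wu} allows nonlinear domination when the Lipschitz constants in
the mean arguments are small. These works provide examples, implications and
sufficient conditions. We know of no earlier description of the coefficients
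that satisfy a degenerate condition based on~\eqref{eq:intro}.
Table~\ref{tab:scope} compares the settings.

All coefficients below are globally Lipschitz. The contributions are the
following.
\begin{itemize}
\item[(N1)] \emph{A classification.} For $N\ge2$, Theorem~\ref{thm:normal}
lists exactly the first-moment coefficients, random ones included, that satisfy
the conditions after a linear term is added. If the row spaces of $(B_k\ C_k)$
and $(\wt B_k\ \wt C_k)$ meet only at zero, Case~A forces the forward
coefficients to be affine in the individual variables. This is the generic
situation when the number of rows does not exceed the state dimension.
\item[(N2)] \emph{An obstruction to uniqueness.} Suppose a dominated forward
coefficient at a time $2\le k\le N-2$ has an excluded nonlinearity in the
projected backward variables, however small. Theorem~\ref{thm:nonunique}
supplies affine random coefficients at the other times, all satisfying the
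conditions of~\cite{ZMT}, for which the system has two solutions.
\item[(N3)] \emph{A pointwise criterion and a sharp constant.} For
deterministic $C^1$ coefficients on an atomless space,
Theorem~\ref{thm:pointwise} characterizes monotonicity without reference to
random variables. It also gives the least mean damping compatible with a
prescribed range of individual slopes.
\item[(N4)] \emph{Persistence under additional moments.} For deterministic
coefficients on an atomless space, Theorem~\ref{thm:moments} allows finitely
many Lipschitz statistics of the law. At interior values of the statistics, the
only nonlinear terms possible in the response along an undamped direction are
sinusoids.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Relation to the nearest results.}\label{tab:scope}
\begin{tabular}{p{0.13\textwidth}p{0.23\textwidth}p{0.24\textwidth}p{0.27\textwidth}}
\hline
Feature & Zheng--Meng--Tang~\cite{ZMT} & Feng--Garry~\cite{FG} & This paper\\
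\hline
Interaction & Means & Full law & Means; finitely many statistics\\
Matrices & Degenerate centered and mean pair & Full-rank coupling matrix & As in~\cite{ZMT}\\
Nonlinear coefficients & Example with affine forward equation & Examples and perturbations & Classification modulo linear terms\\
Solutions & Existence and uniqueness & Existence and uniqueness & Obstruction to uniqueness; damping threshold\\
\hline
\end{tabular}
\end{table}

The mechanism is the following. A nonlinear function of a centered variable
generally has nonzero expectation, so it transfers fluctuations to the mean. A
coefficient that observes only the first moment cannot subtract this
expectation. If the transfer has a component in an undamped direction, a large
constant perturbation in that direction reverses the sign of the monotonicity
pairing.

The proofs use several classical tools. Lemma~\ref{lem:line} is a one-direction
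version of the known fact that a map which is monotone together with its
negative is skew-affine (see, for instance, \cite[Lemma~2.3]{Shugart}). Its
proof ends with Minty's device~\cite{Minty}. Lemma~\ref{lem:three} rests on
Pexider's equation~\cite{Aczel}, and Lemma~\ref{lem:multiplier} is the usual
duality for moment problems~\cite{Kemperman}. Testing one block against all
monotone surroundings is the idea behind converse passivity
theorems~\cite{KvdS}. The number $(\sqrt\beta-\sqrt\alpha)^2$ is familiar as the
Shisha--Mond bound on the gap between arithmetic and harmonic means~\cite{SM}.

The system and hypotheses are fixed in Section~\ref{sec:formulation}. The
theorems are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. Section~\ref{sec:application} works out the saturating
example, and Sections~\ref{sec:scope} and~\ref{sec:conclusion} contain
limitations and conclusions.

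\section{System Formulation and Hypotheses}\label{sec:formulation}
Let $(\Omega,\cF,\PP)$ be a complete probability space carrying scalar
innovations $w_0,\dots,w_{N-1}$. Denote their completed natural filtration by
$(\cF_k)$, with $\cF_{-1}$ trivial, and assume
\[
\E[w_k\mid\cF_{k-1}]=0,\qquad \E[w_k^2\mid\cF_{k-1}]=1.
\]
For $X\in L^2(\Omega;\R^d)$ put $X^{(1)}=X-\E X$ and $X^{(2)}=\E X$. The $L^2$
norm is $\|\cdot\|$, and $\pi_K$ is the orthogonal projection onto a subspace
$K\subset\R^d$.

A probability space \emph{has three events} if it can be partitioned into three
events of positive probability. This is equivalent to $\dim L^2\ge3$. When
$N\ge2$, the variables $1,w_0,w_1$ are orthonormal, so every $\sigma$-algebra
containing $\cF_1$ has three events.

\subsection{Coupled first-moment recursion}
We write each coefficient as a function of the centered variable $u$ and the
mean $m$. The individual variable is $u+m$, so this is a linear change of
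arguments from~\cite{ZMT}.

\begin{assumption}\label{ass:lip}
The map $F:\Omega\times\R^d\times\R^d\to\R^d$ is jointly measurable and Lipschitz
in $(u,m)$ uniformly in $\omega$, and $F(\cdot,0,0)$ is square integrable.
\end{assumption}

Such a map will be called a \emph{coefficient}. We usually omit $\omega$ and
write $F[X]=F(X^{(1)},X^{(2)})$, which defines a Lipschitz operator on $L^2$. A
coefficient is \emph{linear} if it equals $a(\omega)u+c(\omega)m$ with bounded
random matrices $a,c$. It is \emph{monotone} if
$\E\ip{F[X+\xi]-F[X]}{\xi}\ge0$ for all $X,\xi\in L^2$.

The system of~\cite{ZMT} is
\begin{equation}\label{eq:system}
\begin{cases}
x_{k+1}=b_k[\theta_k]+\sigma_k[\theta_k]w_k,\qquad y_k=-f_k[\theta_k],
\qquad 0\le k<N,\\
x_0=\Lambda(y_0),\qquad y_N=\Phi[x_N],\\
\theta_k=\bigl(x_k,\ \E[y_{k+1}\mid\cF_{k-1}],\ \E[y_{k+1}w_k\mid\cF_{k-1}]\bigr).
\end{cases}
\end{equation}
Here $\Gamma_k=(f_k,b_k,\sigma_k)$ is an $\cF_{k-1}$-measurable coefficient on
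$\R^{3n}$, $\Phi$ is an $\cF_{N-1}$-measurable coefficient on $\R^n$, and
$\Lambda$ is deterministic and Lipschitz. A solution consists of
square-integrable, $\cF_{k-1}$-measurable, $\R^n$-valued $x_k,y_k$ for
$0\le k\le N$. The three components of $\theta$ are denoted by $(x,y,z)$.

\subsection{Domination and monotonicity}
Fix a subspace $\cV\subset\R^d$ and deterministic matrices $D,\wt D$ whose row
spaces $R,\wt R$ lie in $\cV$. Set
\[
\|\xi\|_D^2=\E|D\xi^{(1)}|^2+|\wt D\xi^{(2)}|^2 .
\]

\begin{assumption}\label{ass:dm}
There is $\mu>0$ such that, for every $X\in L^2(\Omega;\R^d)$,
\begin{align}
\bigl\|\pi_{\cV}\bigl(F[X+\xi]-F[X]\bigr)\bigr\|&\le\mu^{-1}\|\xi\|_D,
&&\xi\in L^2(\Omega;\cV),\label{eq:dom}\\
\E\ip{F[X+\xi]-F[X]}{\xi}&\ge\mu\|\xi\|_D^2,
&&\xi\in L^2(\Omega;\R^d).\label{eq:mon}
\end{align}
\end{assumption}

Centered variables are orthogonal to constants. Hence, up to the value of
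$\mu$, the conditions on the dominated mean-field coefficients
in~\cite[Assumption~2]{ZMT} are the following instances of
Assumption~\ref{ass:dm}:
\[
\begin{array}{l|cccc}
 &F&\cV&D&\wt D\\\hline
\text{Case A, running}&-\Gamma_k&\{0\}\times\R^{2n}&(0\ B_k\ C_k)&(0\ \wt B_k\ \wt C_k)\\
\text{Case B, running}&-\Gamma_k&\R^n\times\{0\}&(A_k\ 0\ 0)&(\wt A_k\ 0\ 0)\\
\text{Case B, terminal}&\Phi&\R^n&G&\wt G
\end{array}
\]
The opposite orientation in~\cite{ZMT} replaces $F$ by $-F$. We say that
$\Gamma_k$ is \emph{of type A} if the first line holds for some matrices.

We need one special case of \cite[Theorem~1 and Lemma~1]{ZMT}:
\begin{quote}
If every $\Gamma_k$ is of type A, $\Lambda$ is constant and $\Phi$ is monotone,
then~\eqref{eq:system} has exactly one solution.
\end{quote}
Given $\Gamma_k$ at a single time $k$, a \emph{monotone completion} is a choice
of a constant $\Lambda$, a monotone $\Phi$, and coefficients $\Gamma_j$ of type~A
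for all $j\ne k$. Thus every monotone completion of a coefficient of type~A is
uniquely solvable.

Finally, the degenerate directions are
\[
K=\cV\cap R^\perp,\qquad \wt K=\cV\cap\wt R^\perp,\qquad
\cK=\{\xi\in L^2:\ \xi^{(1)}\in K\text{ a.s.},\ \xi^{(2)}\in\wt K\}.
\]
Put $P=I-\pi_K$ and $\wt P=I-\pi_{\wt K}$, and note that
$K^\perp\cap\wt K^\perp=\cV^\perp\oplus(R\cap\wt R)$.

\section{Main Results}\label{sec:results}
\subsection{Principal classification}
\begin{theorem}\label{thm:normal}
Suppose $(\Omega,\cF,\PP)$ has three events, and fix $\cV,D,\wt D$. For a
coefficient $F$ the following are equivalent.
\begin{itemize}
\item[(a)] There is a linear coefficient $L$ such that $F+L$ satisfies
Assumption~\ref{ass:dm}.
\item[(b)] Almost surely, for all $(u,m)$,
\begin{equation}\label{eq:normal}
F(u,m)=F(0,0)+au+cm+\Psi(Pu,\wt Pm)+\psi(\wt Pm),
\end{equation}
where $a,c$ are bounded random matrices and $\Psi,\psi$ are coefficients with
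\begin{equation}\label{eq:ranges}
\Psi(u,m)\in\cV^\perp\oplus(R\cap\wt R),\qquad
\psi(m)-\E\psi(m)\in K^\perp,\qquad \E\psi(m)\in\wt K^\perp .
\end{equation}
\end{itemize}
If $F$ is measurable with respect to a sub-$\sigma$-algebra, then
$L,a,c,\Psi,\psi$ can be chosen to be so as well.
\end{theorem}

In Case~A we identify $\cV$ with $\R^{2n}$ and write $h_k=(b_k,\sigma_k)$. Let
$R_k,\wt R_k\subset\R^{2n}$ be the row spaces of $(B_k\ C_k)$ and
$(\wt B_k\ \wt C_k)$.

\begin{corollary}[Affine forward equations]\label{cor:affine}
Let $N\ge2$ and let $\Gamma_k$ be of type A with these matrices. For every
$e\in\R^{2n}$ orthogonal to $R_k\cap\wt R_k$ there are a bounded random vector
$a_e$ and a random Lipschitz function $\psi_e$ such that
\[
\ip{h_k[\Theta]}{e}=\ip{a_e}{\Theta}+\psi_e(\E\Theta),
\qquad\Theta\in L^2(\Omega;\R^{3n}).
\]
The matrices admit a forward coefficient that is not affine in the individual
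variables if and only if $R_k\cap\wt R_k\ne\{0\}$. Among quadruples of
$q\times n$ matrices with $q\le n$, those admitting one form a Lebesgue null set.
\end{corollary}
\begin{proof}
Pairing~\eqref{eq:normal} with $(0,e)$ removes $\Psi$ and gives the formula. If
$0\ne e\in R\cap\wt R$, then $\Psi(u,m)=e\tanh\ip eu$ satisfies (b), and (a)
provides a non-affine example. If $q\le n$, the $2q$ rows of $(B_k\ C_k)$ and
$(\wt B_k\ \wt C_k)$ are linearly independent outside a null set.
\end{proof}

\begin{example}
In \cite[Example~1]{ZMT} the row spaces are spanned by $(1,1)$ and $(2,1)$. For
$N\ge2$, every coefficient of type~A with these matrices therefore has $b_k$ and
$\sigma_k$ affine in $(x,y,z)$, with slopes that do not depend on the means. The
same holds for the choice $\wt B_k=\wt C_k=0$ made in \cite[Corollary~1]{ZMT}.
The nonlinear theory of~\cite{Niu}, for deterministic matrices, corresponds
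instead to $\wt B_k=B_k$ and $\wt C_k=C_k$.
\end{example}

\begin{remark}[Two events are not enough]
On two equally likely atoms, an odd function of a centered variable is centered.
There $F(u,m)=u+\tanh u$ satisfies Assumption~\ref{ass:dm} with $\cV=\R$, $D=1$
and $\wt D=0$, although it is not of the form~\eqref{eq:normal}--\eqref{eq:ranges}.
\end{remark}

\subsection{Excluded nonlinearities and loss of uniqueness}
The next result makes no monotonicity assumption at time $k$.

\begin{theorem}\label{thm:nonunique}
Let $2\le k\le N-2$, and let $\Gamma_k$ be an $\cF_{k-1}$-measurable coefficient
satisfying the Case~A domination inequality~\eqref{eq:dom}. Let $e\in\R^{2n}$ be
orthogonal to $R_k\cap\wt R_k$. Suppose that, for some $u_x\in\R^n$ and
$m\in\R^{3n}$, the function
\[
\R^{2n}\ni v\longmapsto\ip{h_k((u_x,v),m)}{e}
\]
is non-affine with positive probability. Then $\Gamma_k$ has a monotone
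completion, with affine and possibly random coefficients, for
which~\eqref{eq:system} has at least two solutions.
\end{theorem}

Consequently, no weakening of~\eqref{eq:mon} can admit these nonlinearities and
still guarantee uniqueness for all monotone completions.

\subsection{Pointwise criterion and sharp damping bound}
Theorem~\ref{thm:normal} does not say how large the added linear term must be.
For deterministic $C^1$ coefficients, the next theorem decides this. Write
$J=\partial_uF$ and $\wt J=\partial_mF$.

\begin{theorem}\label{thm:pointwise}
Let $(\Omega,\cF,\PP)$ be atomless and let $F$ be a deterministic $C^1$
coefficient.
\begin{itemize}
\item[(i)] $F$ is monotone if and only if, for all $m,e\in\R^d$, there is
$\lambda\in\R^d$ such that
\begin{equation}\label{eq:pointwise}
\ip{J(u,m)\eta+\wt J(u,m)e}{\eta+e}\ge\ip\lambda\eta
\qquad\text{for all }u,\eta\in\R^d.
\end{equation}
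\item[(ii)] For $d=1$, this holds if and only if $J,\wt J\ge0$ and, for every $m$,
\begin{equation}\label{eq:triangle}
\sup_u\Bigl|\sqrt{J(u,m)}-\sqrt{\wt J(u,m)}\Bigr|
\le\inf_u\Bigl(\sqrt{J(u,m)}+\sqrt{\wt J(u,m)}\Bigr).
\end{equation}
\item[(iii)] Let $F$ be monotone, and fix $m$ and a unit vector $e$. Let $\alpha$
and $\beta$ be the infimum and supremum over $u$ of $\ip{J(u,m)e}{e}$, and let
$\tau=\sup_u\ip{\wt J(u,m)e}{e}$. Then $\alpha\ge0$ and
\begin{equation}\label{eq:sharp}
\tau\ge\tfrac14\bigl(\sqrt\beta-\sqrt\alpha\bigr)^2 .
\end{equation}
The bound is sharp: if $g\in C^1(\R)$ has $\inf g'=\alpha\ge0$ and
$\sup g'=\beta<\infty$, then $g(u)+\tau m$ is monotone if and only
if~\eqref{eq:sharp} holds.
\end{itemize}
The sufficiency assertions hold on every probability space.
\end{theorem}

The coercive inequality~\eqref{eq:mon} is covered too, since it says that
$F-\mu(D^\top Du+\wt D^\top\wt Dm)$ is monotone. For $e\in\wt K$, domination
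gives $\tau=0$, and~\eqref{eq:sharp} gives $\alpha=\beta$. Part~(iii) is thus a
quantitative form of the rigidity along $e$.

\begin{remark}[Saturation amplitudes]
Let $F(u,m)=\gamma(m)\tanh(u+m)+\psi(m)$, where $\gamma,\psi\in C^1(\R)$ and
$\gamma,\gamma',\psi'$ are bounded. As $u\to\pm\infty$ we have $J\to0$ and
$\wt J\to\psi'\pm\gamma'$, so~\eqref{eq:triangle} forces $\gamma'=0$. On an
atomless space, the amplitude of $\tanh x$ in the terminal map of
\cite[Example~1]{ZMT} therefore cannot be modulated by the mean in this way.
\end{remark}

\subsection{Finitely many moments}
\begin{theorem}\label{thm:moments}
Let $(\Omega,\cF,\PP)$ be atomless. Let $\varphi:\R^d\to\R^p$ be Lipschitz, and
suppose that the convex hull $\mathcal C$ of its range has nonempty interior. Let
$\mathsf F:\R^d\times\overline{\mathcal C}\to\R^d$ be deterministic and Lipschitz.
Assume that $T(X)=\mathsf F(X,\E\varphi(X))$ is monotone on $L^2$, and that a
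constant vector $e$ satisfies $\ip{T(te)-T(0)}{e}=0$ for all $t\in\R$. Then, for
each $z$ in the interior of $\mathcal C$:
\begin{itemize}
\item[(i)] $\ip{\mathsf F(x,z)}{e}$ is an affine function of $(x,\varphi(x))$;
\item[(ii)] for every $x$, the function $r\mapsto\ip{\mathsf F(x+re,z)}{e}$ is
affine plus a finite sum of sinusoids.
\end{itemize}
\end{theorem}

The condition on $\mathcal C$ only excludes affine relations among the
statistics. The condition on $e$ holds for every $e\in\wt K$ when $T$
satisfies~\eqref{eq:dom}.

\begin{example}
Sinusoids do occur. Let $d=1$, $\varphi(x)=(x,\sin x,\cos x)$ and $|\kappa|\le1$,
and consider the Kuramoto-type operator
\[
T(X)=X-\E X+\kappa(\sin X\,\E\cos X-\cos X\,\E\sin X).
\]
It equals $\E[g(X-X')\mid X]$, where $X'$ is an independent copy of $X$ and
$g(r)=r+\kappa\sin r$. It is invariant under constant shifts. It is monotone by
symmetrization, because $g$ is odd and nondecreasing.

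With dependence on the whole law the restriction disappears. Indeed,
$g(X^{(1)})-\E g(X^{(1)})$ is monotone and shift invariant for every
nondecreasing Lipschitz $g$.
\end{example}

\section{Proofs and Completion Construction}\label{sec:proofs}
All random functions below are continuous in their Euclidean arguments. An
identity that holds almost surely for each argument therefore holds almost
surely for all arguments at once.

\subsection{Three preliminary lemmas}
\begin{lemma}\label{lem:line}
Let $T$ be a monotone Lipschitz operator on a real Hilbert space. Suppose
$\ip{T(t\xi)-T(0)}{\xi}=0$ for all $t\in\R$. Then $s=T(\xi)-T(0)$ satisfies
\begin{equation}\label{eq:line}
T(X+t\xi)=T(X)+ts,\qquad \ip{T(X)-T(0)}{\xi}=-\ip sX
\end{equation}
for all $X$ and $t$.
\end{lemma}
\begin{proof}
We may assume $T(0)=0$. Monotonicity at the points $t\xi$ and $X$ gives
\[
\ip{T(t\xi)}{X}+t\ip{T(X)}{\xi}\le\ip{T(X)}{X}.
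\]
The vectors $T(t\xi)/t$ are bounded. Let $s_\pm$ be weak limits along sequences
$t\to\pm\infty$. Dividing by $t$ and passing to the limit yields
\[
-\ip{s_-}{X}\le\ip{T(X)}{\xi}\le-\ip{s_+}{X}\qquad\text{for all }X.
\]
Hence $s_+=s_-=:s$, and the second identity in~\eqref{eq:line} holds for this
$s$. Taking $X=\xi$ shows $\ip s\xi=0$. Therefore, for every $Y$,
\[
0\le\ip{T(X+t\xi)-T(Y)}{X+t\xi-Y}=\ip{T(X+t\xi)-ts-T(Y)}{X-Y}.
\]
Put $Y=X-\epsilon v$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Since
$v$ is arbitrary, the first identity follows. It also identifies $s$ with
$T(\xi)-T(0)$.
\end{proof}

For a partition $E_1,E_2,E_3$ into events of positive probability, with indices
taken modulo~$3$, define
\[
\chi_i=\mathbf 1_{E_i}-\frac{\PP(E_i)}{\PP(E_{i+1})}\mathbf 1_{E_{i+1}}.
\]
This variable is centered, equals $1$ on $E_i$, and vanishes on $E_{i+2}$.

\begin{lemma}\label{lem:three}
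Suppose the space has three events. Let $H:\Omega\times\R^d\to\R^d$ be measurable
and uniformly Lipschitz in its second argument, with $H(0)=0$.
\begin{itemize}
\item[(i)] If $H(U)$ is almost surely constant for every centered $U\in L^2$,
then $H=0$.
\item[(ii)] If $\E H(U)=0$ for every centered $U\in L^2$, then $H(u)=Qu$ for a
deterministic matrix $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The constant $H(u\chi_i)$ vanishes on $E_{i+2}$ and equals $H(u)$ on $E_i$.

(ii) For an event $A$ of positive probability, set
$\phi_A(v)=\E[\mathbf 1_AH(v/\PP(A))]$. Let $A_1,A_2,A_3$ be disjoint events of
positive probability, and let $v_1+v_2+v_3=0$. The variable
$\sum_i\mathbf 1_{A_i}v_i/\PP(A_i)$ is centered, so
\[
\phi_{A_1}(v_1)+\phi_{A_2}(v_2)+\phi_{A_3}(v_3)=0.
\]
Setting one argument to zero gives $\phi_{A_i}(v)=-\phi_{A_j}(-v)$ for $i\ne j$.
The three functions therefore coincide and are odd, and the displayed equation
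makes them additive. By continuity they equal $v\mapsto Qv$ for a matrix $Q$.

Apply this first to $E_1,E_2,E_3$, and then with $E_i$ replaced by any
$A\subset E_i$ of positive probability. The matrix is unchanged, because two of
the events are unchanged. Taking $v=\PP(A)u$ gives
$\E[\mathbf 1_AH(u)]=\PP(A)Qu$. Thus $H(u)=Qu$ almost surely on each $E_i$.
\end{proof}

\begin{lemma}\label{lem:multiplier}
Let $Z$ be a set, $\varphi:Z\to\R^p$ and $q:Z\to\R$. Let $z$ be interior to the
convex hull of $\varphi(Z)$. Suppose $\int q\,d\pi\ge0$ for every finitely
supported probability $\pi$ with $\int\varphi\,d\pi=z$. Then
$q\ge\ip{\lambda}{\varphi-z}$ on $Z$ for some $\lambda\in\R^p$.
\end{lemma}
\begin{proof}
For $z'$ in the convex hull, let $\widehat q(z')$ be the infimum of
$\int q\,d\pi$ over finitely supported probabilities with
$\int\varphi\,d\pi=z'$. This function is convex and nowhere $+\infty$, and
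$\widehat q(z)\ge0$. Since $z$ is interior, $\widehat q$ is finite and has a
subgradient $\lambda$ at $z$. Then
$q\ge\widehat q\circ\varphi\ge\ip{\lambda}{\varphi-z}$.
\end{proof}

\subsection{The normal form}
The necessity of the normal form requires less than Assumption~\ref{ass:dm}.

\begin{proposition}\label{prop:flat}
Suppose the space has three events. Let $F$ be a monotone coefficient with
\begin{equation}\label{eq:flat}
\E\ip{F[\xi]-F[0]}{\xi}=0\qquad\text{for all }\xi\in\cK.
\end{equation}
Then $F$ has the form~\eqref{eq:normal}--\eqref{eq:ranges}.
\end{proposition}
\begin{proof}
Subtracting $F(0,0)$, we assume $F(0,0)=0$. Since $\cK$ is a linear space,
Lemma~\ref{lem:line} applies to every $\xi\in\cK$.

\emph{Step 1: dependence on degenerate inputs.}
Take $X=m+u\chi_i$. For $e\in K$ and $\xi=e\chi_i$, the first identity
in~\eqref{eq:line} gives
\[
F(u+te,m)-F(u,m)=tF(e,0)\qquad\text{on }E_i.
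\]
For the constant $\xi=\tilde e\in\wt K$ it gives
$F(u,m+t\tilde e)-F(u,m)=tF(0,\tilde e)$ on $E_i$. Let $i$ vary, and let $e$ and
$\tilde e$ run through bases. We obtain bounded random matrices $S,\wt S$,
vanishing on $K^\perp,\wt K^\perp$ respectively, such that
\begin{equation}\label{eq:inputs}
F(u+e,m+\tilde e)=F(u,m)+Se+\wt S\tilde e,\qquad e\in K,\ \tilde e\in\wt K.
\end{equation}
In particular, the vector $s$ associated with $\xi\in\cK$ is
$S\xi^{(1)}+\wt S\xi^{(2)}$.

\emph{Step 2: outputs in degenerate directions.}
Define the $K$-valued and $\wt K$-valued functions
\[
H(u,m)=\pi_KF(u,m)+S^\top(u+m),\qquad
\wt H(u,m)=\pi_{\wt K}F(u,m)+\wt S^\top(u+m).
\]
Let $U$ be centered. The second identity in~\eqref{eq:line}, at $X=U+m$, reads
\[
\E\ip{H(U,m)}{\xi^{(1)}}+\ip{\E\wt H(U,m)}{\xi^{(2)}}=0,\qquad\xi\in\cK.
\]
Hence $H(U,m)$ is almost surely constant and $\E\wt H(U,m)=0$. With $U=0$ we see
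that $p(m):=H(0,m)$ is deterministic and $\tilde p(m):=\wt H(0,m)$ is centered.
Lemma~\ref{lem:three}, applied to $H(\cdot,m)-p(m)$ and
$\wt H(\cdot,m)-\tilde p(m)$, gives
\[
H(u,m)=p(m),\qquad \wt H(u,m)=Q(m)u+\tilde p(m).
\]
Lipschitz continuity in $m$ implies $|(Q(m)-Q(m'))u|\le C|m-m'|$ for all $u$, with
$C$ independent of $u$. So $Q$ is constant, and
\begin{equation}\label{eq:outputs}
\pi_KF=p(m)-S^\top(u+m),\qquad
\pi_{\wt K}F=\tilde p(m)+Qu-\wt S^\top(u+m).
\end{equation}

\emph{Step 3: removal of the linear part.}
Let $\gamma$ be the standard Gaussian measure on $\R^{2d}$. For a Lipschitz
function $\phi$ on $\R^{2d}$, define the linear function
\[
(\cL\phi)(v)=\int\phi(\zeta)\ip{\zeta}{v}\,\gamma(d\zeta).
\]
The operator $\cL$ fixes linear functions and annihilates constants. It commutes
with $\E$ and with projections applied to the values of $\phi$.

Suppose $\phi(v+te)=\phi(v)+ts$ for a unit vector $e$ and all $v,t$. Then
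$\phi(\zeta)=\phi(\zeta-\ip\zeta ee)+\ip\zeta es$, and independence of orthogonal
Gaussian components gives $(\cL\phi)(e)=s$. Thus $\phi-\cL\phi$ is invariant
along $e$.

Apply $\cL$ for each $\omega$. Then $\cL F$ is a linear coefficient. Put
$F_0=F-\cL F$. By~\eqref{eq:inputs}, $F_0(u,m)=F_0(Pu,\wt Pm)$.
By~\eqref{eq:outputs},
\[
\pi_KF_0=p-\cL p,\qquad \pi_{\wt K}F_0=\tilde p-\cL\tilde p .
\]
Both functions are independent of $u$. The first is deterministic and the second
is centered. Therefore $\psi(m)=F_0(0,m)$ and $\Psi(u,m)=F_0(u,m)-F_0(0,m)$
satisfy~\eqref{eq:normal}--\eqref{eq:ranges}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Assume (a). Each $\xi\in\cK$ is $\cV$-valued and has $\|\xi\|_D=0$.
By~\eqref{eq:dom}, $F+L$ satisfies~\eqref{eq:flat}, and
Proposition~\ref{prop:flat} gives (b). Since $\cL L=L$, the resulting linear part
of $F$ is $\cL F$ and the remainder is $F-F(0,0)-\cL F$. Both inherit the
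measurability of $F$.

Assume (b), and put $F_0(u,m)=\Psi(Pu,\wt Pm)+\psi(\wt Pm)$. The orthogonal
projection of $L^2$ onto $\cK^\perp$ is $\Pi\xi=P\xi^{(1)}+\wt P\xi^{(2)}$.
By~\eqref{eq:ranges}, $F_0[X]=\Pi F_0[\Pi X]$. If $\ell$ is a Lipschitz constant
of $F_0$ on $L^2$, it follows that
\[
\|F_0[X+\xi]-F_0[X]\|\le\ell\|\Pi\xi\|,\qquad
\bigl|\E\ip{F_0[X+\xi]-F_0[X]}{\xi}\bigr|\le\ell\|\Pi\xi\|^2.
\]
Choose $L(u,m)=-au-cm+(\ell+1)(Pu+\wt Pm)$. The increment of $F+L$ then has norm
at most $(2\ell+1)\|\Pi\xi\|$, and its pairing with $\xi$ is at least
$\|\Pi\xi\|^2$.

Since $D=DP$ and $\wt D=\wt D\wt P$, we have $\|\xi\|_D\le C\|\Pi\xi\|$ for all
$\xi$. On $\cV$, the maps $P,\wt P$ are the projections onto $R,\wt R$, where
$D,\wt D$ are injective. Hence $\|\Pi\xi\|\le C\|\xi\|_D$ for $\cV$-valued $\xi$.
Both~\eqref{eq:dom} and~\eqref{eq:mon} follow for small $\mu$.
\end{proof}

\subsection{Construction of two solutions}
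\begin{lemma}\label{lem:two}
Let $1\le k\le N-2$. Suppose there are $X\in L^2(\cF_{k-2};\R^n)$ and
$V_0,V_1\in L^2(\cF_{k-1};\R^{2n})$ with
\begin{equation}\label{eq:violation}
\rho:=\E\ip{h_k[(X,V_1)]-h_k[(X,V_0)]}{V_1-V_0}>0.
\end{equation}
Then some affine monotone completion of $\Gamma_k$ has at least two solutions.
\end{lemma}
\begin{proof}
The map $\iota(p,q)=p+qw_k$ is an isometry from $L^2(\cF_{k-1};\R^{2n})$ into
$L^2(\cF_k;\R^n)$. Its adjoint is
$\iota^*Y=(\E[Y\mid\cF_{k-1}],\E[Yw_k\mid\cF_{k-1}])$, and $\iota^*\iota=I$.
Approximate $\iota(V_1-V_0)$ by a bounded $\cF_k$-measurable vector $a$, and
replace $V_1$ by $V_0+\iota^*a$. By continuity, \eqref{eq:violation} persists if
the approximation is close enough. From now on $\rho$ denotes its new value. Put
\[
Y_0=\iota V_0,\qquad X_t=\iota\,h_k[(X,V_t)]\quad(t=0,1).
\]
Then $\E\ip{a}{X_1-X_0}=\rho$.

Let $e_1$ be a unit vector of $\R^n$. Take $\Lambda=0$ and $\sigma_j=0$ for
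$j\ne k$. In terms of the individual variables $(x,y,z)$, define
\[
(b_j,f_j)=
\begin{cases}
(0,\,0),&j<k-1,\\
(X,\,0),&j=k-1,\\
\bigl(\ip ax e_1,\ -\ip{e_1}{y}a-Y_0\bigr),&j=k+1,\\
(x,\,-y),&j>k+1,
\end{cases}
\qquad
\Phi[x]=\frac{\E x-\E\ip{a}{X_0}\,e_1}{\rho}.
\]
These coefficients are affine, Lipschitz and suitably measurable. For $j\ne k$,
the monotonicity pairing of $\Gamma_j$ vanishes identically and $h_j$ does not
depend on $(y,z)$. So $\Gamma_j$ is of type~A with zero matrices. The map $\Phi$
is monotone because $\rho>0$.

For $t\in\{0,1\}$ set
\begin{gather*}
x_j=y_j=0\quad(j<k),\qquad x_k=X,\qquad y_k=-f_k[(X,V_t)],\\
x_{k+1}=X_t,\qquad y_{k+1}=Y_0+ta,\qquad
x_j=\ip{a}{X_t}e_1,\quad y_j=te_1\quad(j\ge k+2).
\end{gather*}
Since $\iota^*y_{k+1}=V_t$, we have $\theta_k=(X,V_t)$, and the equations at time
$k$ hold. The other recursions hold by substitution. Finally,
$\Phi[x_N]=\rho^{-1}\E\ip{a}{X_t-X_0}e_1=te_1=y_N$. This gives two solutions with
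different values of $y_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonunique}]
Suppose that no affine monotone completion has two solutions. For
$X\in L^2(\cF_{k-2};\R^n)$, consider the coefficient
\[
F_X(v,m')=-h_k\bigl((X^{(1)},v),(X^{(2)},m')\bigr),\qquad v,m'\in\R^{2n},
\]
on $(\Omega,\cF_{k-1},\PP)$. It is monotone by Lemma~\ref{lem:two}. By
domination it satisfies~\eqref{eq:flat} with $\cV=\R^{2n}$, $K=R_k^\perp$ and
$\wt K=\wt R_k^\perp$. Since $k\ge2$, the space has three events.
Proposition~\ref{prop:flat} shows that $v\mapsto\ip{F_X(v,m')}{e}$ is almost
surely affine.

Write $m=(m_x,m')$. As $w_0$ is not constant, there is $A\in\cF_0\subset\cF_{k-2}$
with $0<\PP(A)<1$. The choice
\[
X=m_x+u_x\Bigl(\mathbf 1_A-\frac{\PP(A)}{\PP(A^c)}\mathbf 1_{A^c}\Bigr)
\]
shows that the function in the theorem is affine almost surely on $A$.
Exchanging $A$ and $A^c$ gives the same conclusion on $A^c$. This contradicts
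the hypothesis.
\end{proof}

\subsection{Proofs of the deterministic criteria}
\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
(i) Denote the left side of~\eqref{eq:pointwise} by $q_{m,e}(u,\eta)$. The
Jacobians are bounded and continuous, so $t\mapsto\E\ip{F[X+t\xi]}{\xi}$ can be
differentiated under the expectation. Hence $F$ is monotone if and only if
\begin{equation}\label{eq:infinitesimal}
\E\,q_{m,e}(U,U')\ge0
\quad\text{for all }m,e\in\R^d\text{ and all centered }U,U'\in L^2.
\end{equation}
On any space, \eqref{eq:pointwise} implies~\eqref{eq:infinitesimal} by taking
expectations.

An atomless space carries every finitely supported law. There
\eqref{eq:infinitesimal} and Lemma~\ref{lem:multiplier}, with
$\varphi(u,\eta)=(u,\eta)$ and $z=0$, give
$q_{m,e}(u,\eta)\ge\ip{\lambda'}{u}+\ip\lambda\eta$. The function $q_{m,e}(u,0)$
is bounded in $u$, so $\lambda'=0$.

(ii) For $e=0$, condition~\eqref{eq:pointwise} is equivalent to $J\ge0$. By
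homogeneity, all other cases reduce to $e=1$. The inequality is then
\[
J\eta^2+(J+\wt J-\lambda)\eta+\wt J\ge0\qquad\text{for all }\eta\in\R.
\]
It holds exactly when $J,\wt J\ge0$ and
$|J+\wt J-\lambda|\le2\sqrt{J\wt J}$, that is,
\begin{equation}\label{eq:interval}
\bigl(\sqrt J-\sqrt{\wt J}\bigr)^2\le\lambda\le\bigl(\sqrt J+\sqrt{\wt J}\bigr)^2 .
\end{equation}
One $\lambda$ serves for all $u$ if and only if~\eqref{eq:triangle} holds.

(iii) Restrict~\eqref{eq:pointwise} to $\eta\in\R e$. The computation in (ii)
shows that $\ip{Je}{e}$, $\ip{\wt Je}{e}$ and $\ip\lambda e$ are nonnegative and
satisfy~\eqref{eq:interval}. Their square roots are therefore the sides of a
possibly degenerate triangle. In particular,
\[
\Bigl|\sqrt{\ip{J(u,m)e}{e}}-\sqrt{\ip\lambda e}\Bigr|\le\sqrt\tau
\qquad\text{for all }u,
\]
which gives $\sqrt\beta-\sqrt\alpha\le2\sqrt\tau$.

For $g(u)+\tau m$ with $\tau\ge0$, condition~\eqref{eq:triangle} reads
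\[
\max\{\sqrt\beta-\sqrt\tau,\ \sqrt\tau-\sqrt\alpha\}\le\sqrt\alpha+\sqrt\tau .
\]
This is equivalent to~\eqref{eq:sharp}. For $\tau<0$ both conditions fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Apply Lemma~\ref{lem:line} with $\xi=e$. The vector $s=T(e)-T(0)$ is
deterministic and orthogonal to $e$. Put
\[
H(x,z)=\ip{\mathsf F(x,z)-T(0)}{e}+\ip sx .
\]
The second identity in~\eqref{eq:line} says that $\E H(X,\E\varphi(X))=0$ for
every $X\in L^2$.

Fix an interior point $z$ of $\mathcal C$. Applying Lemma~\ref{lem:multiplier} to
$\pm H(\cdot,z)$ gives
\[
\ip{\lambda_-}{\varphi(x)-z}\le H(x,z)\le\ip{\lambda_+}{\varphi(x)-z}.
\]
Since $z$ is interior, $\lambda_-=\lambda_+$. Thus $H(\cdot,z)$ belongs to the
finite-dimensional space
$\mathcal E=\operatorname{span}\{1,\varphi_1,\dots,\varphi_p\}$, which proves (i).

Mixing a Gaussian law of small weight with a finitely supported law produces
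$X\in L^2$ with full support and $\E\varphi(X)=z$. Put $z_t=\E\varphi(X+te)$.
This point is interior to $\mathcal C$. Otherwise a supporting hyperplane at
$z_t$ would contain $\varphi(X+te)$ almost surely, and hence all of
$\varphi(\R^d)$.

The first identity in~\eqref{eq:line}, full support and continuity give
$\mathsf F(x+te,z_t)=\mathsf F(x,z)+ts$ for every $x$. Since $\ip se=0$,
\[
H(\cdot-te,z)=H(\cdot,z_t)\in\mathcal E\qquad\text{for all }t.
\]
For fixed $x$, the translates of $r\mapsto H(x+re,z)$ therefore span a
finite-dimensional space. A continuous function on $\R$ with this property is an
exponential polynomial, that is, a finite linear combination of terms
$r^j\exp(\zeta r)$ with $\zeta\in\mathbb C$~\cite{AK}.

Our function is Lipschitz, so its derivative is a bounded exponential
polynomial. Each term of that derivative lies in the complex span of the
derivative's translates, and is therefore bounded. Only terms $\exp(i\nu r)$ with
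real $\nu$ remain. Integration proves (ii).
\end{proof}

\section{Saturation Illustration}\label{sec:application}
\subsection{Model and result}
We insert a saturating term and an additional mean damping into the forward
equation of \cite[Example~1]{ZMT}. Let $n=1$, $0<\varepsilon<1$ and $\tau\ge0$,
and write
\[
g(r)=r-\varepsilon\tanh r,\quad
U_1=y^{(1)}+z^{(1)},\quad U_2=2y^{(2)}+z^{(2)},\quad U_3=y^{(2)}+z^{(2)}.
\]
For square-integrable $\cF_{k-1}$-measurable $d_k,\delta_k$, define
\begin{equation}\label{eq:model}
\begin{aligned}
b_k&=0.7x+d_k-g(U_1)-2U_2-\tau U_3,\\
\sigma_k&=\delta_k-g(U_1)-U_2-\tau U_3,\\
f_k&=-0.7y-\tanh x-\tanh x^{(2)}.
\end{aligned}
\end{equation}
The original example is the limiting case $\varepsilon=\tau=0$, with constant
$\Lambda$ and $\Phi[x]=\tanh x+2\tanh x^{(2)}$. Set
\[
\tau_*(\varepsilon)=\tfrac14\bigl(1-\sqrt{1-\varepsilon}\bigr)^2 .
\]

\begin{theorem}\label{thm:threshold}
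Let $\Gamma_k$ be given by~\eqref{eq:model}.
\begin{itemize}
\item[(i)] If $\tau>\tau_*(\varepsilon)$, then $\Gamma_k$ is of type~A for every
innovation sequence, and each monotone completion has exactly one solution. This
includes the system that uses~\eqref{eq:model} at all times with the original
$\Lambda$ and $\Phi$.
\item[(ii)] If $\tau<\tau_*(\varepsilon)$, $1\le k\le N-2$ and $\cF_{k-1}$ is
atomless, then some affine monotone completion has at least two solutions.
\item[(iii)] For independent Rademacher innovations, $N=4$ and $k=2$, the
conclusion of (ii) holds for $\tau=0$ and every $\varepsilon\in(0,1)$. For
$\varepsilon=8/9$ it holds for every $\tau<\tau_*(8/9)=1/9$.
\end{itemize}
\end{theorem}

\subsection{Structural verification}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)--(ii)]
Let $F_\tau(u,m)=g(u)+\tau m$. The slopes of $g$ have infimum $1-\varepsilon$ and
supremum $1$. For $\Theta=(X,Y,Z)$ put $W=Y+Z$, so that $W^{(1)}=U_1$ and
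$W^{(2)}=U_3$. Let $\Delta$ denote the difference between two arguments. The
terms containing $0.7$ cancel, and
\begin{equation}\label{eq:pairing}
\begin{aligned}
-\E\ip{\Delta\Gamma_k}{\Delta\Theta}
={}&\E\bigl[\Delta F_\tau[W]\,\Delta W\bigr]+|\Delta U_2|^2\\
&+\E[\Delta(\tanh X)\,\Delta X]+\Delta(\tanh\E X)\,\Delta(\E X).
\end{aligned}
\end{equation}
The second line is nonnegative.

Let $\tau>\tau_*$. For small $\mu>0$, the coefficient
$(g(u)-\mu u)+(\tau-\mu)m$ still satisfies~\eqref{eq:sharp}. It is monotone by
Theorem~\ref{thm:pointwise}. Hence~\eqref{eq:pairing} is at least
\[
\mu\bigl(\E|\Delta U_1|^2+|\Delta U_2|^2+|\Delta U_3|^2\bigr).
\]
This is~\eqref{eq:mon} for
\[
(B_k\ C_k)=\begin{pmatrix}1&1\\0&0\end{pmatrix},\qquad
(\wt B_k\ \wt C_k)=\begin{pmatrix}2&1\\1&1\end{pmatrix}.
\]
For fixed $x$, the coefficients $b_k,\sigma_k$ are Lipschitz functions of
$U_1,U_2,U_3$. So~\eqref{eq:dom} holds after decreasing $\mu$. The result
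of~\cite{ZMT} quoted in Section~\ref{sec:formulation} now proves (i).

Let $\tau<\tau_*$. By Theorem~\ref{thm:pointwise}(iii), there are
$W_0,W_1\in L^2(\cF_{k-1})$ with
\begin{equation}\label{eq:scalar-violation}
\E\bigl[(F_\tau[W_1]-F_\tau[W_0])(W_1-W_0)\bigr]<0.
\end{equation}
Take $X=0$ and $V_t=(W_t^{(1)}-W_t^{(2)},\,2W_t^{(2)})$. Then $W=W_t$ and $U_2=0$,
so~\eqref{eq:pairing} gives~\eqref{eq:violation}. Lemma~\ref{lem:two} proves (ii).
\end{proof}

\subsection{Exact computation on the binary tree}
\begin{proof}[Proof of Theorem~\ref{thm:threshold}(iii)]
The $\sigma$-algebra $\cF_1$ has four equally likely atoms, so we write its
random variables as vectors in $\R^4$. By the preceding argument, it suffices to
establish~\eqref{eq:scalar-violation}.

For $\tau=0$, take $W_0=0$ and $W_1=U-r$, where $U=(3,-1,-1,-1)$ and $r>0$. The
left side of~\eqref{eq:scalar-violation} is
\[
\E[Ug(U)]-\frac{\varepsilon r}{4}\,(3\tanh1-\tanh3).
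\]
Since $3\tanh1>\tanh3$, this is negative for large $r$.

For $\varepsilon=8/9$, take the centered variables $W_0=(0,r,r,-2r)$ and
$\eta=(1,-\frac13,-\frac13,-\frac13)$, and put $W_1=W_0+t(\eta+1)$. As $t\to0$,
the left side of~\eqref{eq:scalar-violation} divided by $t^2$ converges to
$\E[g'(W_0)\eta(\eta+1)]+\tau$. As $r\to\infty$, we have
$g'(W_0)\to(\frac19,1,1,1)$, and this expression tends to
\[
\frac14\Bigl(\frac29-3\cdot\frac29\Bigr)+\tau=\tau-\frac19 .
\]
Thus~\eqref{eq:scalar-violation} holds for large $r$ and small $t\ne0$ whenever
$\tau<1/9$.
\end{proof}

For $\varepsilon=8/9$, the threshold is therefore already sharp on the four-step
binary tree used for the computation in~\cite{ZMT}.

\section{Scope and Limitations}\label{sec:scope}
\emph{Classification modulo linear terms.} Theorem~\ref{thm:normal} determines
the possible nonlinear parts. The exact test for monotonicity of a given
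coefficient, Theorem~\ref{thm:pointwise}, is proved for deterministic $C^1$
coefficients on an atomless space.

\emph{Global hypotheses and deterministic matrices.} The proofs use arbitrarily
large perturbations. They do not apply to conditions imposed only on bounded
sets, and random domination matrices are not considered.

\emph{The completion depends on the coefficient.}
Theorem~\ref{thm:nonunique} concerns Case~A and nonlinearity in $(y,z)$. Its
completion may be random and may have a large terminal weight. We do not claim
that~\eqref{eq:model} with the original terminal map has several solutions below
the threshold. Solvability of all monotone completions at $\tau=\tau_*$ is not
decided here.

\emph{Other settings.} Theorem~\ref{thm:moments} gives necessary conditions
only. Theorems~\ref{thm:normal}, \ref{thm:pointwise} and~\ref{thm:moments} concern
a single coefficient, so they also apply at a fixed time to continuous-time
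hypotheses of the same form. The construction of two solutions is carried out
only in discrete time.

\section{Conclusion}\label{sec:conclusion}
For Lipschitz first-moment systems with $N\ge2$, the relative position of the
centered and mean matrices decides how nonlinear the dominated equation can be.
Nonlinearity in the individual variables is confined to their common row space,
and every nonlinearity in the normal form occurs once a suitable linear term is
added. At times $2\le k\le N-2$, a dominated forward coefficient that violates
this restriction in $(y,z)$ loses uniqueness in some monotone completion. In the
scalar illustration, mean damping above $(1-\sqrt{1-\varepsilon})^2/4$ restores
unique solvability for all innovations and all monotone completions, and no
smaller threshold does so.

\end{document}
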